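\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\DD}{\mathcal D}
\newcommand{\GG}{\mathcal G}
\newcommand{\ND}{\mathcal N}
\newcommand{\NN}{\mathsf N}
\newcommand{\pG}{\mathtt p_G}
\newcommand{\pb}{\bar{\mathtt p}}
\newcommand{\rr}{\mathtt r}
\newcommand{\xx}{\mathtt x}
\newcommand{\ups}{\upsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
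\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\err}{err}

\title{Gaussian approximation of the posterior on polytopes\\ in nonlinear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Sp19} showed that the posterior in a calmed nonlinear inverse problem is Gaussian up to an error
$(\pG^3/n)^{1/2}$, and up to $\pG^3/n$ on centrally symmetric sets. Here $\pG$ is the effective dimension and $n$ is the
inverse noise variance. Later work lowered $\pG^3$ to $\pG^2$. We prove that on a polytope with $M$ facets the effective
dimension can be replaced by $\log M$. For the Gaussian law with the posterior mean and covariance, the error is of order
$(\log^3M/n)^{1/2}$, and of order $\log^3M/n$ if the polytope is centrally symmetric. The facets may be in any position,
and $\pG$ may be proportional to $n$. Both rates are attained. In particular, Gaussian sup-norm credible bands have the
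nominal posterior content up to $1/n$ times a logarithmic factor. The results follow from a bound for arbitrary Borel sets,
whose worst case gives the best known rates, and from new estimates for the Hermite coefficients of a polytope.
\end{abstract}

\noindent\emph{AMS 2010 Subject Classification:} Primary 62F15. Secondary 62F25, 60F05

\noindent\emph{Keywords}: posterior, Gaussian approximation, effective dimension, credible bands, polytopes

\tableofcontents

\section{Introduction}

Uncertainty quantification in nonlinear inverse problems often rests on a Gaussian approximation of the posterior, and the
accuracy of this step is the subject of a growing literature. \citet{CN14} and \citet{Ni20} proved asymptotic
Bernstein--von Mises theorems in weak norms. \citet{Sp19} introduced the calming device and obtained finite sample bounds in
terms of the effective dimension $\pG$. In regular cases, Theorem~3.1 and Corollary~3.2 of that paper give the error
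$(\pG^3/n)^{1/2}$ in total variation and $\pG^3/n$ on centrally symmetric sets. \citet{Ka23} and \citet{KGB25} reduced the
power of the dimension from three to two, and the first of these papers contains a matching lower bound.
\citet{KS25} proved the total variation bound $\pG/\sqrt n$ with an effective dimension. \citet{PK26} obtained the rate
$\pG^2/n$ for a skew-symmetric approximation, which implies the same rate for the Gaussian one on symmetric sets. All these
bounds are void once $\pG^2\ge n$. Beyond that threshold, \citet{Sp23} approximated low dimensional marginals by Gaussian
mixtures, and \citet{KK26} approximated the full posterior by polynomial images of a Gaussian law.

These bounds are uniform over all Borel sets, or all symmetric ones. The sets used for inference are much simpler. A
simultaneous credible band, a multiscale credible region, or a shape constraint on a grid is a polytope. The number $M$ of
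its facets is usually larger than the dimension, so the set is not determined by a low dimensional marginal, but $\log M$
is small. Our main result is that for such sets the error terms of \citet{Sp19} hold with $\log M$ in place of $\pG$,
provided that the Gaussian law is given the posterior mean and covariance. In regular cases the comparison is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
 & general sets & symmetric sets & dimension\\
\hline
\citet{Sp19} & $(\pG^3/n)^{1/2}$ & $\pG^3/n$ & $\pG\ll n^{1/3}$\\
best earlier bounds & $(\pG^2/n)^{1/2}$ & $\pG^2/n$ & $\pG\ll n^{1/2}$\\
Theorem~\ref{Tmain}, $M$ facets & $(\log^3M/n)^{1/2}$ & $\log^3M/n$ & $\pG\le cn$\\
\hline
\end{tabular}
\end{center}
Both rates in the last line are attained, including the power of the logarithm. The same theorem gives the rates of the
second line for arbitrary Borel sets. We make no assumption on the angles between the facets. This matters for bands,
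because the values of a function at neighbouring points are almost perfectly correlated.

Logarithmic dependence on the number of constraints is familiar from central limit theorems on rectangles, starting with
the work of Chernozhukov, Chetverikov and Kato; see \citet{CCK17}. \citet{FK21} treated vectors with a Stein kernel and a
nondegenerate covariance, and \citet{Ko24} obtained Edgeworth expansions for sums of such vectors. \citet{FK22} allowed any
covariance for sums of independent log-concave vectors; see also \citet{CCKK26} for rectangles without covariance
restrictions. A posterior is not the law of a sum of independent terms, and here only the smoothness of its density is
available.

The proof has two parts. First we reveal a posterior draw gradually along the process of \citet{Fo85}, as was done for the
central limit theorem by \citet{EMZ20}. Its derivatives with respect to the driving noise are bounded, cf.\ \citet{MS24},
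so we can integrate by parts repeatedly in the manner of \citet{NP12}. This bounds the error on any set by Hermite
coefficients of the set of orders three to six. Then we estimate these coefficients for polytopes. For boxes with orthogonal
facets such estimates go back to \citet{AHT98}. For general polytopes we start from the tiling by normal cones, which
\citet{Na03} used to bound Gaussian surface area; see also \citet{KOS08} and, for the derivative under dilation,
\citet{DNS24}. The new step is to control the higher coefficients by the variance that a Gaussian vector loses when it is
conditioned on a face, and to bound the second moment of this loss over the faces.

Some limitations should be stated. The improvement over the best earlier rates concerns polytopes and sets close to them.
The centre has to be moved away from the penalized MLE; Section~\ref{Sexpl} explains why and gives an explicit replacement
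for $\pG\ll n^{2/3}$. Our bounds are additive, like Corollary~3.2 of \citet{Sp19}, and we keep the convexity assumption of
that paper. We study the posterior content of credible sets and make no claim about their frequentist coverage.

Section~\ref{Smodel} recalls the model. Section~\ref{Smain} states the conditions and the main results.
Section~\ref{Sfurther} treats lower bounds, credible bands, and the explicit approximation. The proofs are in
Section~\ref{Sproofs}. The appendix contains the external results and the estimates for polytopes.

\section{Nonlinear inverse problems and calming}\label{Smodel}

We observe $Y=A(f)+\sigma\varepsilon$ for a known operator $A\colon\R^p\to\R^q$. The calming approach of \citet{Sp19}
adds a parameter $g$ for the image $A(f)$ and ties it to $f$ by a penalty. With independent priors $\ND(f_0,G^{-2})$ and
$\ND(g_0,\Gamma^{-2})$, restricted to a set $\Upsilon_0$, the posterior of $\ups=(f,g)$ has density proportional to
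\begin{equation}\label{post}
 \exp\Bigl\{-F(\ups)-\tfrac12\|\GG(\ups-\ups_0)\|^2\Bigr\}\,\mathbf 1(\ups\in\Upsilon_0),
\end{equation}
where $\ups_0=(f_0,g_0)$, $\GG=\operatorname{block}(G,\Gamma)$, and
\[
 F(\ups)=\frac1{2\sigma^2}\|Y-g\|^2+\frac\lambda2\|g-A(f)\|^2 .
\]
The ordinary posterior also has the form \eqref{post}, with $\ups=f$ and $F=\|Y-A(f)\|^2/(2\sigma^2)$. We use only this
form, so the results cover both cases. The matrix $\GG^2$ may be singular, and any part of the quadratic penalty may be
moved into $F$. The dimension of $\ups$ is finite but arbitrary.

The data $Y$ are fixed throughout. The penalized MLE $\tilde\ups$ is the maximizer of \eqref{post}. Put
\[
 \DD^2=\nabla^2F(\tilde\ups),\qquad \DD_G^2=\DD^2+\GG^2,\qquad \pG=\tr(\DD^2\DD_G^{-2}),\qquad \pb=\pG+1 .
\]
Let $\bar\ups$ and $\Sigma$ be the posterior mean and covariance. The quantity to be bounded is
\[
 \err(K)=\bigl|\P(\ups-\bar\ups\in K\mid Y)-\P(\Sigma^{1/2}Z\in K)\bigr| .
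\]
Here and below $Z$ is a standard Gaussian vector, with law $\gamma$ and density $\phi$. A \emph{polytope with at most $M$
facets} is an intersection of at most $M$ closed half-spaces; it may be unbounded. We always take $M\ge3$ and write
$L=\log M$. Unless stated otherwise, $C$ and $c$ are positive absolute constants whose values may change.

\section{Bernstein--von Mises theorem on polytopes}\label{Smain}

We first list the assumptions, then define the quantities that take over the role of the effective dimension, and then
state the bounds.

\subsection{Conditions}

Fix $\xx\ge1$ and define
\[
 \rr=8\sqrt{\pG}+16\sqrt\xx,\qquad \mathcal E=\{\ups\colon\|\DD(\ups-\tilde\ups)\|\le2\rr\}.
\]
The $k$th derivative in the direction $u$ is denoted by $\partial_u^k$.

\begin{description}
\item[$(\mathcal C)$] \emph{The set $\Upsilon_0$ is open and convex and contains $\mathcal E$. The function $F$ is convex
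on $\Upsilon_0$, and $\DD_G^2>0$.}
\item[$(\mathcal S)$] \emph{The function $F$ is four times continuously differentiable near $\mathcal E$, and}
\[
 |\partial_u^kF(\ups)|\le\tau_k\|\DD u\|^k,\qquad k=3,4,\quad \ups\in\mathcal E,\quad\text{all }u .
\]
\item[$(\mathcal H)$] \emph{With the absolute constant $\omega_0>0$ from Lemma~\ref{Lloc},}
\[
 \bigl|\partial_u^2F(\ups)-\|\DD u\|^2\bigr|\le\omega_0\|\DD u\|^2,\qquad \ups\in\mathcal E,\quad\text{all }u .
\]
\end{description}

Up to normalization, the error terms of \citet{Sp19} are
\[
 \delta_3(r)=\tau_3r^3,\qquad \diamondsuit(r)=\tau_3^2r^6+\tau_4r^4 ,
\]
evaluated at a radius of the order of $\rr$. We also write $\kappa=\tau_3^2+\tau_4$.

Conditions $(\mathcal C)$ and $(\mathcal S)$ are the convexity and smoothness properties used in the proofs of that paper,
on an ellipsoid that is larger by a constant factor. Its requirement $\diamondsuit(\rr)\lesssim1$ is replaced by
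$(\mathcal H)$, which follows from $(\mathcal S)$ as soon as $2\tau_3\rr\le\omega_0$. For a weak nonlinearity,
$(\mathcal H)$ can hold in any dimension; see Theorem~\ref{Tlower}. In the calmed model the derivatives of $F$ of order two
and higher do not depend on $Y$. The data then enter the conditions only through the position of $\tilde\ups$, which is
controlled by Theorem~4.1 of \citet{Sp19}.

\begin{remark}
We call the problem \emph{regular} if $\tau_3\le C_0n^{-1/2}$ and $\tau_4\le C_0n^{-1}$, where $n=\sigma^{-2}$. Both models
of Section~\ref{Smodel} have $F=\|a\|^2/2$ for a scaled residual $a(\ups)$. By the Leibniz rule, the problem is regular if
$\|\partial_u^ka\|\lesssim n^{(1-k)/2}\|\DD u\|^k$ on $\mathcal E$ for $k=0,\dots,4$. In ill-posed problems $\tau_3$ and
$\tau_4$ may also grow with the dimension. This affects our bounds and the earlier ones in the same way.
\end{remark}

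\subsection{Complexity of a set}

Define the seminorm $\rho(u)=\|\DD\DD_G^{-1}u\|$. Then $\rho^2(u)=\ip{Bu}{u}$ with $0\le B\le I$ and $\tr B=\pG$. For a
$k$-linear form $T$, let $\|T\|_\rho$ be the least constant such that
\[
 |T[u_1,\dots,u_k]|\le\|T\|_\rho\,\rho(u_1)\cdots\rho(u_k).
\]
The operator norm $\|T\|$ is defined in the same way from the Euclidean norm, so $\|T\|\le\|T\|_\rho$.

Given a Borel set $K$, consider the smoothed indicators
\begin{equation}\label{smooth}
 \Phi(y)=\P\bigl(y+\sqrt s\,S^{1/2}Z\in\DD_GK\bigr),\qquad 0<s\le1,\quad \tfrac12I\le S\le2I .
\end{equation}
The complexities of $K$ are
\[
 \NN_k(K)=\sup s^{k/2}\bigl|\ip{T}{\nabla^k\Phi(y)}\bigr|,\qquad
 \NN_{3,3}(K)=\sup s^{3}\bigl|\ip{T\otimes T'}{\nabla^6\Phi(y)}\bigr| .
\]
The suprema are over $y$, $s$, $S$ and over forms with $\|T\|_\rho\le1$, $\|T'\|_\rho\le1$. These forms have order $k$ in
the first case and order three in the second.

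\begin{proposition}\label{Pcompl}
Every Borel set $K$ satisfies $\NN_k(K)\le C\pG^{(k-1)/2}$ for $k=3,4,5$, and $\NN_{3,3}(K)\le C\pG^2$. Every polytope
with at most $M$ facets satisfies
\[
 \NN_3(K)\le CL^{3/2},\qquad \NN_4(K)\le CL^2,\qquad \NN_5(K)\le CL^{7/2},\qquad \NN_{3,3}(K)\le CL^3 .
\]
\end{proposition}

\subsection{Main results}

The first theorem replaces the radius $\rr\asymp\sqrt{\pG}+\sqrt\xx$ in the error terms by $\sqrt{\log M}$.

\begin{theorem}\label{Tmain}
Suppose $(\mathcal C)$, $(\mathcal S)$ and $(\mathcal H)$. For every polytope $K$ with at most $M$ facets,
\begin{align}
 \err(K)&\le C\bigl\{\delta_3\bigl(\sqrt{\log M}\bigr)+e^{-\xx}\bigr\},\label{main1}\\
 \err(K)&\le C\bigl\{\diamondsuit\bigl(\sqrt{\log M}\bigr)+e^{-\xx}\bigr\}\qquad\text{if }K=-K .\label{main2}
\end{align}
For an arbitrary Borel set $K$, these bounds hold with $\tau_3\pb$ in place of $\delta_3$ and with
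$\tau_3^2\pb^2+\tau_4\pb^{3/2}$ in place of $\diamondsuit$.
\end{theorem}

The preimage of a polytope under a linear map is a polytope with no more facets. Hence the theorem applies without change
to the marginal posterior of $f$, or of any linear image $Qf$.

\begin{corollary}\label{Cmain}
Let the problem be regular, and let $(\mathcal C)$ and $(\mathcal S)$ hold with $\xx=\log n$. There are $c_1,C_1>0$,
depending only on $C_0$, with the following property. If $\pG+\log n\le c_1n$, then every polytope $K$ with at most $M$
facets satisfies
\[
 \err(K)\le C_1\sqrt{\frac{\log^3M}{n}},\qquad\text{and}\qquad \err(K)\le C_1\frac{\log^3M}{n}\quad\text{if }K=-K .
\]
\end{corollary}

Indeed, $2\tau_3\rr\le\omega_0$ for small $c_1$, so $(\mathcal H)$ holds. Theorem~\ref{Tmain} itself comes from the
following bound, which adapts to the set.

\begin{theorem}\label{Tset}
Suppose $(\mathcal C)$, $(\mathcal S)$ and $(\mathcal H)$. For every Borel set $K$,
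\begin{align}
 \err(K)&\le C\bigl\{\tau_3\NN_3(K)+e^{-\xx}\bigr\},\label{set1}\\
 \err(K)&\le C\bigl\{\tau_3^2\NN_{3,3}(K)+\kappa\NN_4(K)+\tau_3\kappa\NN_5(K)+e^{-\xx}\bigr\}
 \qquad\text{if }K=-K .\label{set2}
\end{align}
\end{theorem}

\section{Further results}\label{Sfurther}

\subsection{Sharpness of the rates}

The next example has a coordinatewise nonlinearity. The mechanism is the effect of skewness on moderate deviations, as in
the lower bound of \citet{FK21} for sums.

\begin{theorem}\label{Tlower}
There are a smooth function $\varphi\colon\R\to\R$ and a constant $p_0$ with the following properties. Consider the
ordinary posterior for $A(f)=(\varphi(f_1),\dots,\varphi(f_p))$ with a flat prior, $Y=0$ and $n=\sigma^{-2}$. For all $p$
and $\xx$, it satisfies $(\mathcal C)$, $(\mathcal S)$ and $(\mathcal H)$ with $\tau_3\le Cn^{-1/2}$ and $\tau_4\le C/n$.
If $p\ge p_0$ and $\log^3p\le n$, then:
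\begin{enumerate}
\item[(i)] every Gaussian measure differs from the posterior by at least $c(\log^3p/n)^{1/2}$ on some polytope with at most
$p$ facets;
\item[(ii)] some cube $K=-K$ has $\err(K)\ge c\log^3p/n$.
\end{enumerate}
\end{theorem}

Thus $\log M\ll n^{1/3}$ is the exact range in which a Gaussian approximation on polytopes is possible for all regular
problems that satisfy our three conditions.

\subsection{Credible bands}

Let $\bar f$ and $\Sigma_f$ be the posterior mean and covariance of $f$.

\begin{corollary}\label{Cband}
Suppose $(\mathcal C)$, $(\mathcal S)$ and $(\mathcal H)$. Let $\|\cdot\|_\circ$ be a seminorm such that, for some vectors
$a_1,\dots,a_M$ and all $f$,
\[
 \max_i|\ip{a_i}{f}|\le\|f\|_\circ\le(1+\epsilon)\max_i|\ip{a_i}{f}| .
\]
Then
\[
 \sup_{z>0}\bigl|\P(\|f-\bar f\|_\circ\le z\mid Y)-\P(\|\Sigma_f^{1/2}Z\|_\circ\le z)\bigr|
 \le C\bigl\{\diamondsuit(\sqrt L)+\epsilon L+e^{-\xx}\bigr\}.
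\]
\end{corollary}

For example, let $f$ be a trigonometric polynomial with $p$ coefficients and let $\|\cdot\|_\circ$ be the supremum norm on
the circle. By Bernstein's inequality, a uniform grid of $M\asymp np$ points gives $\epsilon\le1/n$. In the setting of
Corollary~\ref{Cmain}, a band whose width is a Gaussian quantile therefore has the nominal posterior content up to
$O(\log^3(np)/n)$.

\subsection{An explicit centre and covariance}\label{Sexpl}

The centre $\bar\ups$ cannot be replaced by $\tilde\ups$. Take
$A(f)=(f_1+\frac12\sum_{j\ge2}f_j^2,f_2,\dots,f_p)$, a flat prior and $Y=0$. The Jacobian of $A$ equals one. So under the
ordinary posterior $\sqrt nf_1$ has the law of $Z_1-(2\sqrt n)^{-1}\sum_{j\ge2}Z_j^2$, while the approximation at the
penalized MLE is $\ND(0,1)$. If $\sqrt n\ll p\ll n$, this approximation fails on the slab $|\sqrt nf_1|\le2$. Restricting
the prior to a small fixed ball changes the posterior by $o(1)$ and makes the problem regular.

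A simple correction is enough in a wide range. Consider the skew-corrected mode, cf.\ \citet{Ka23},
\[
 \hat\ups=\tilde\ups-\tfrac12\DD_G^{-2}\,\nabla_\ups\tr\bigl\{\DD_G^{-2}\nabla^2F(\ups)\bigr\}\big|_{\ups=\tilde\ups}.
\]

\begin{corollary}\label{Cexpl}
Suppose $(\mathcal C)$, $(\mathcal S)$ and $(\mathcal H)$. The bounds \eqref{main1} and \eqref{main2} remain valid with
$\DD_G^{-2}$ in place of $\Sigma$ if $C\kappa\pb L$ is added to their right-hand sides. One may also replace $\bar\ups$ by
$\hat\ups$ at the further cost $C\kappa\pb^{3/2}$.
\end{corollary}

In regular problems, the covariance used by \citet{Sp19} can thus be kept when $\pG\log M\ll n$. If also
$\pG\ll n^{2/3}$, the whole approximation can be computed from derivatives at the penalized MLE.

\section{Proofs of the main results}\label{Sproofs}

The external results (T1)--(T5) used below are stated in Section~\ref{Sext}.

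\subsection{Localization}

We use the coordinates $x=\DD_G(\ups-\tilde\ups)$. Let $F_0(x)$ be $F$ minus its first order Taylor polynomial at
$\tilde\ups$, with $F_0=\infty$ outside $\Upsilon_0$. Put $W_*=F_0-\rho^2/2$. The posterior $\pi$ has density proportional
to $e^{-W_*}\phi$, and $W_*$ vanishes at $0$ together with its first two derivatives. By (T1), on $\{\rho\le2\rr\}$ the
norms $\|\nabla^kW_*\|_\rho$ for $k=2,3,4$ are at most $\omega_0,\tau_3,\tau_4$. In particular, on this set $W_*$ depends
only on the projection of $x$ onto the range of $B$.

\begin{lemma}\label{Lloc}
Let $\omega=1/32$ and let $\omega_0$ be a sufficiently small absolute constant. There is a compactly supported $C^4$
function $W$ of that projection such that $W=W_*$ on $\{\rho\le\rr\}$ and, everywhere,
\begin{equation}\label{Wb}
 \|\nabla^2W\|_\rho\le\omega,\qquad \|\nabla^3W\|_\rho\le C\tau_3,\qquad \|\nabla^4W\|_\rho\le C\kappa .
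\end{equation}
The law $\pi^\circ\propto e^{-W}\phi$ is within $Ce^{-\xx}$ of $\pi$ in total variation. The same is true for the centred
versions of $\pi$ and $\pi^\circ$, and for the centred Gaussian laws with their covariances.
\end{lemma}

\begin{proof}
\emph{Construction.} Let $\chi_R=\chi(\rho^2/R^2)$, where $\chi$ is smooth, equals $1$ on $(-\infty,1]$ and vanishes on
$[3,\infty)$. Then $\|\nabla^j\chi_R\|_\rho\le CR^{-j}$ for $j\le4$. If $\tau_3\rr\ge\omega_0$, take $W=\chi_\rr W_*$. By
the Leibniz rule the three norms in \eqref{Wb} are at most
\[
 C\omega_0,\qquad C(\tau_3+\omega_0/\rr),\qquad C(\tau_4+\tau_3/\rr+\omega_0/\rr^2),
\]
with $C$ independent of $\omega_0$. This gives \eqref{Wb} once $\omega_0$ is fixed small enough.

If $0<\tau_3\rr<\omega_0$, let $w(x)=\nabla^3W_*(0)[x,x,x]/6$ and $W^\sharp=w+\chi_\rr(W_*-w)$. On $\{\rho\le2\rr\}$ the
norm $\|\nabla^j(W_*-w)\|_\rho$ is at most $C\tau_3\rr^{3-j}$ for $j\le3$ and at most $C\tau_4\rr^{4-j}$ for $j\le4$. Hence
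$\|\nabla^kW^\sharp\|_\rho\le C\tau_k$ everywhere for $k=3,4$. With $R=\omega_0/\tau_3>\rr$ it follows that
$\|\nabla^2W^\sharp\|_\rho\le C\omega_0$ on $\{\rho\le2R\}$. The previous calculation then applies to $W=\chi_RW^\sharp$.
If $\tau_3=0$, take $W=0$.

\emph{Tails.} We have $\rho^2/4\le F_0\le\rho^2$ on $\{\rho\le\rr\}$. By convexity, $F_0\ge\rr\rho/4$ outside this set.
Gaussian concentration gives $\gamma(\rho\ge k)\le\exp(-k^2/2+k\sqrt{\pG})$ for all $k\ge0$. Summing over the shells
$k\le\rho<k+1$, we get
\[
 \int\exp\bigl\{\rho^2/2-(\sqrt{\pG}+2)\rho\bigr\}\,d\gamma\le\sum_{k\ge0}e^{1/2-k}\le3 .
\]
Since $\sqrt{\pG}+2\le\rr/8$, this yields $\int_{\rho>\rr}e^{-W_*}d\gamma\le3e^{-\rr^2/8}$. Also
$\int e^{-W_*}d\gamma\ge e^{-\pG}\gamma(\rho^2\le2\pG)\ge e^{-\pG}/2$. Therefore
$\pi(\rho>\rr)\le6e^{-7\rr^2/64}\le e^{-2\xx}$. The same argument applies to $\pi^\circ$. The two laws coincide
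conditionally on $\{\rho\le\rr\}$, so $\TV(\pi,\pi^\circ)\le e^{-2\xx}$.

\emph{Moments.} We may assume that $\xx$ is large. Couple $X\sim\pi$ and $X^\circ\sim\pi^\circ$ so that
$\P(X\ne X^\circ)\le e^{-2\xx}$. Let $h$ be a polynomial of degree at most two with $\E h(X^\circ)=0$. By (T3),
\[
 \E h^2(X)\le\E h^2(X^\circ)+Ce^{-\xx}\,\E h^2(X).
\]
So $\E h^2(X)\le2\Var h(X^\circ)$, and the Cauchy--Schwarz inequality gives
$|\E h(X)|\le3e^{-\xx}\{\Var h(X^\circ)\}^{1/2}$. Apply this to linear and quadratic forms in $x-\E X^\circ$, and bound
their variances by (T2). We find that the means of $\pi$ and $\pi^\circ$ differ by at most $Ce^{-\xx}$, and so do their
covariances in Frobenius norm.

The Hessian of the potential of $\pi^\circ$ is at most $3I/2$. By the Cram\'er--Rao inequality, the covariance of
$\pi^\circ$ is at least $2I/3$. The relative entropy between $\pi^\circ$ and its shift by $v$ is at most $3\|v\|^2/4$, so
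Pinsker's inequality gives
\begin{equation}\label{shift}
 \TV(X^\circ,X^\circ+v)\le\|v\| .
\end{equation}
This proves the claim for the centred laws. Pinsker's inequality also gives the claim for the Gaussian laws.
\end{proof}

\subsection{Proof of Theorem~\ref{Tset}}

By Lemma~\ref{Lloc} it suffices to treat $\pi^\circ$. Let $b$ be its mean. We write $K$ for $\DD_GK$, and $s=1-t$ for
$t\in[0,1]$.

\paragraph{Step 1. The F\"ollmer process.}
Let $\beta$ be a standard Brownian motion, and define
\[
 W_t(y)=-\log\E e^{-W(y+\sqrt sZ)},\qquad U_t=\beta_t-\int_0^t\nabla W_v(U_v)\,dv .
\]
By Girsanov's theorem, the law of $U$ is Wiener measure reweighted by $e^{-W}$ at the endpoint. Hence $U_1\sim\pi^\circ$.
Given the past up to time $t$ and $U_t=y$, the endpoint has density proportional to $\exp\{-W(x)-\|x-y\|^2/(2s)\}$.
Indicating this law by the indices $t,y$, we have
\begin{equation}\label{gradW}
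 \nabla W_t(y)=\E_{t,y}\nabla W(U_1),\qquad
 \nabla^2W_t(y)=\E_{t,y}\nabla^2W(U_1)-\Cov_{t,y}\nabla W(U_1).
\end{equation}
The conditional mean and covariance of $U_1$ at time $t$ are
\[
 X_t=U_t-s\nabla W_t(U_t),\qquad V_t=sJ_t,\qquad\text{where }J_t=I-s\nabla^2W_t(U_t).
\]
Both $X_t$ and $V_t+X_tX_t^\top$ are martingales. So It\^o's formula gives
\begin{equation}\label{ito}
 dX_t=J_t\,d\beta_t,\qquad dV_t=-J_t^2\,dt-s^2\nabla^3W_t(U_t)\,d\beta_t .
\end{equation}

\paragraph{Step 2. Smoothness along the process.}
Let $a_k=\sup_{t,y}\|\nabla^kW_t(y)\|_\rho$. These numbers are finite for $k\le4$ by the support property of $W$. We claim
that
\begin{equation}\label{ak}
 a_2\le2\omega,\qquad a_3\le C\tau_3,\qquad a_4\le C\kappa .
\end{equation}
The following fact is used repeatedly: if $|\ip vw|\le\alpha\rho(w)$ for all $w$, then $\rho(v)\le\|v\|\le\alpha$.
By \eqref{gradW} and (T2), $a_2\le\omega+2\omega^2\le2\omega$.

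Now perturb the starting point or the driving path of the equation for $U$ in a direction $\eta$ with
$\sup_v\rho(\eta_v)\le1$. Let $y_j$ be the supremum over time of $\rho$ applied to the $j$th derivative of the solution.
Differentiating the equation gives
\[
 y_1\le1+a_2y_1,\qquad y_2\le a_2y_2+a_3y_1^2,\qquad y_3\le a_2y_3+3a_3y_1y_2+a_4y_1^3 .
\]
Hence, for every driving path,
\begin{equation}\label{flow}
 y_1\le2,\qquad y_2\le8a_3,\qquad y_3\le96a_3^2+16a_4 .
\end{equation}
Mixed second derivatives obey the same bound as $y_2$. Differentiate the first identity in \eqref{gradW} twice and three
times in $y$. By \eqref{Wb}, \eqref{flow} and (T1),
\[
 a_3\le C\tau_3+8\omega a_3,\qquad a_4\le C\kappa+C\tau_3a_3+\omega(96a_3^2+16a_4).
\]
Since $\omega=1/32$, this proves \eqref{ak}.

\paragraph{Step 3. Integration by parts.}
Let $H$ be the space of square integrable vector functions on $[0,1]$. For $h\in H$, let $\partial_h$ be the derivative
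under a shift of $\beta$ in the direction $\int_0^\cdot h_v\,dv$, and let $\nabla_H$ be the corresponding gradient. Put
$[h]^2=\int_0^1\rho^2(h_v)\,dv\le\|h\|_H^2$. For a $k$-linear form $\Theta$ depending on $\beta$, let $|\Theta|_j$ be the
least constant such that, for every path,
\[
 \bigl|\partial_{h_1}\cdots\partial_{h_j}\Theta[u_1,\dots,u_k]\bigr|
 \le|\Theta|_j\,[h_1]\cdots[h_j]\,\rho(u_1)\cdots\rho(u_k).
\]
We need three such forms:
\[
 R_t=J_t^2-\E J_t^2,\qquad S_t=V_t-\E V_t,\qquad T_t[u,v,w]=-s^2\nabla^3W_t(U_t)[u,v,J_tw].
\]
The norm $\|\cdot\|_\rho$ is submultiplicative on matrices, and $\rho(J_tw)\le2\rho(w)$. So \eqref{ak}, \eqref{flow} and
the chain rule give
\begin{equation}\label{sizes}
\begin{aligned}
 |R_t|_1&\le Cs\tau_3, &\qquad |S_t|_1&\le Cs^2\tau_3, &\qquad |T_t|_0&\le Cs^2\tau_3,\\
 |R_t|_2&\le Cs\kappa, & |S_t|_2&\le Cs^2\kappa, & |T_t|_1&\le Cs^2\kappa .
\end{aligned}
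\end{equation}
In the same way, the linear form $X_t-\beta_t=-\int_0^t\nabla W_v(U_v)\,dv-s\nabla W_t(U_t)$ satisfies
$|X_t-\beta_t|_1\le C$ and $|X_t-\beta_t|_2\le C\tau_3$. Therefore
\begin{equation}\label{Xsize}
 \bigl[\nabla_H\ip{X_t}{w}\bigr]\le C\rho(w),\qquad |X_t|_2\le C\tau_3 .
\end{equation}

Let $\xi\mapsto\hat\xi$ be the operation in (T5). For fixed $t$, and with $\mathbf u,\mathbf v$ denoting lists of
arguments, define the forms
\[
 \Theta^+[\mathbf u,w]=\bigl\langle\widehat{\Theta[\mathbf u]},\nabla_H\ip{X_t}{w}\bigr\rangle_H,\qquad
 (\Theta*\Xi)[\mathbf u,\mathbf v]=\bigl\langle\widehat{\Theta[\mathbf u]},\nabla_H\Xi[\mathbf v]\bigr\rangle_H .
\]
The vector $\widehat{\Theta[\mathbf u]}$ is an average of values of $\nabla_H\Theta[\mathbf u]$. So if all
$\rho(u_i)\le1$, then
\[
 \bigl|\langle\widehat{\Theta[\mathbf u]},h\rangle_H\bigr|\le|\Theta|_1[h],\qquad
 \bigl[\widehat{\Theta[\mathbf u]}\bigr]\le|\Theta|_1,\qquad
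 \bigl|\langle\partial_{h'}\widehat{\Theta[\mathbf u]},h\rangle_H\bigr|\le|\Theta|_2[h][h'] .
\]
Together with \eqref{Xsize}, this gives
\begin{equation}\label{rules}
 |\Theta^+|_0\le C|\Theta|_1,\qquad |\Theta^+|_1\le C|\Theta|_2+C\tau_3|\Theta|_1,\qquad
 |\Theta*\Xi|_0\le|\Theta|_1|\Xi|_1 .
\end{equation}

For $t<1$ let $\Phi_t(y)=\P(y+(\E V_t)^{1/2}Z\in b+K)$. Up to a shift, this is one of the functions \eqref{smooth}. For a
form $\Theta$ of order $k$, write
\[
 \av\Theta_t=\E\ip{\Theta}{\nabla^k\Phi_t(X_t)},\qquad\text{so that}\qquad
 |\av\Theta_t|\le s^{-k/2}|\Theta|_0\,\NN_k(K).
\]
A product of two forms of order three obeys the corresponding bound with $\NN_{3,3}(K)$. If $\E\Theta=0$, then (T5),
applied entry by entry, gives
\begin{equation}\label{ibp}
 \av\Theta_t=\av{\Theta^+}_t,\qquad \av{\Theta\otimes\Xi}_t=\av{\Theta^+\otimes\Xi}_t+\av{\Theta*\Xi}_t .
\end{equation}

\paragraph{Step 4. General sets.}
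By \eqref{ito}, $\partial_t\Phi_t=-\frac12\ip{\E J_t^2}{\nabla^2\Phi_t}$. Hence
\begin{equation}\label{dPhi}
 d\Phi_t(X_t)=\tfrac12\ip{R_t}{\nabla^2\Phi_t(X_t)}\,dt+\ip{\nabla\Phi_t(X_t)}{J_t\,d\beta_t},
\end{equation}
and the same identity holds for every spatial derivative of $\Phi_t$. At $t=0$ we have $X_0=b$, and $V_0$ is the covariance
of $\pi^\circ$. So $\Phi_0(X_0)$ is the Gaussian probability of $K$ in the definition of $\err(K)$.

As $t\to1$, both $\ND(X_t,\E V_t)$ and the conditional law of $U_1$ approach $\ND(U_t,sI)$ in total variation, uniformly in
$U_t$. This is because $W$ is Lipschitz, $X_t-U_t=O(s)$ and $\E V_t=sI+O(s^2)$. Thus $\E\Phi_t(X_t)\to\pi^\circ(b+K)$.
By \eqref{dPhi} and \eqref{ibp},
\[
 \pi^\circ(b+K)-\Phi_0(b)=\frac12\int_0^1\av{R_t^+}_t\,dt .
\]
By \eqref{sizes} and \eqref{rules}, the integrand is at most $Cs^{-1/2}\tau_3\NN_3(K)$ in absolute value. This proves
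\eqref{set1}.

\paragraph{Step 5. Symmetric sets.}
Put $\Psi(t)=\E\Phi_t(X_t)+\frac12\av{S_t}_t$. The added term vanishes at $t=0$. It tends to zero as $t\to1$, because
$S_t=O(s^2)$ and $\nabla^2\Phi_t=O(s^{-1})$. By \eqref{ito}, the drift of $S_t$ is $-R_t$, which cancels the drift in
\eqref{dPhi}. It\^o's product rule leaves
\[
 \Psi'(t)=\tfrac14\av{S_t\otimes R_t}_t+\tfrac12\av{T_t}_t .
\]
Two applications of \eqref{ibp} give
\[
 \av{S_t\otimes R_t}_t=\av{R_t^+\otimes S_t^+}_t+\av{R_t*S_t^+}_t+\av{S_t*R_t}_t .
\]
By \eqref{sizes} and \eqref{rules}, the three terms are bounded by $C\tau_3^2\NN_{3,3}(K)$, $C\tau_3\kappa\NN_5(K)$ and
$C\tau_3^2\NN_4(K)$.

Next fix $t$ and let $\bar T=\E T_t$. The same rules give $|\av{T_t-\bar T}_t|\le C\kappa\NN_4(K)$. Finally, apply
\eqref{dPhi} to the functions $\ip{\bar T}{\nabla^3\Phi_v}$ for $0\le v\le t$, and use \eqref{ibp}:
\[
 \av{\bar T}_t=\ip{\bar T}{\nabla^3\Phi_0(b)}+\frac12\int_0^t\av{R_v^+\otimes\bar T}_v\,dv .
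\]
If $K=-K$, then $\Phi_0(b+\cdot)$ is even and the first term vanishes. The second is bounded by
\[
 Cs^2\tau_3^2\NN_{3,3}(K)\int_0^t(1-v)^{-2}\,dv\le C\tau_3^2\NN_{3,3}(K).
\]
Integrating $\Psi'$ over $[0,1)$ proves \eqref{set2}. \qed

\subsection{Proof of Proposition~\ref{Pcompl} and Theorem~\ref{Tmain}}

Let $H_k=(-1)^k\nabla^k\phi/\phi$ be the Hermite tensors. For $\Phi$ as in \eqref{smooth},
\[
 s^{k/2}\ip{T}{\nabla^k\Phi(y)}=\int_{K'}\ip{T_S}{H_k}\,d\gamma ,
\]
where $K'$ is an affine image of $K$, and $T_S$ is $T$ with $S^{-1/2}$ applied to each argument. Passing to $T_S$ increases
the operator and Frobenius norms by at most a factor $2^{k/2}$, and it preserves tensor products. For polytopes the
proposition now follows from Theorem~\ref{Therm}.

For a general Borel set, the integral is at most $\sqrt{k!}\,\|T_S\|_{\rm Fr}$. If $\|T\|_\rho\le1$ and $(e_i)$ is an
orthonormal basis, then
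\[
 \|T\|_{\rm Fr}^2=\sum_{i_1,\dots,i_{k-1}}\|T[e_{i_1},\dots,e_{i_{k-1}},\cdot]\|^2
 \le\Bigl(\sum_i\rho^2(e_i)\Bigr)^{k-1}=\pG^{k-1}.
\]
The Frobenius norm is multiplicative under tensor products, so the proposition follows.

Now insert these bounds into Theorem~\ref{Tset}. For \eqref{main2} we may assume $\tau_3L^{3/2}\le1$. Then
$\tau_3\kappa L^{7/2}\le\kappa L^2\le\diamondsuit(\sqrt L)$. For Borel sets we may assume $\tau_3\pb\le1$, and then
$\tau_3\kappa\pb^2\le\kappa\pb^{3/2}$. This proves Theorem~\ref{Tmain}. \qed

\subsection{Proof of Theorem~\ref{Tlower}}

Let $\chi\colon\R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For a small fixed
$\alpha>0$, put $\varphi(t)=t\{1-2\alpha t\chi(t)\}^{1/2}$ and $\epsilon=\alpha/\sqrt n$. Then
$F(f)=n\sum_j\{f_j^2/2-\alpha f_j^3\chi(f_j)\}$. The three conditions hold on all of $\R^p$, with $\tau_3\le C\epsilon$ and
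$\tau_4\le C/n$.

The variables $x_j=\sqrt nf_j$ are independent, with density
$q(x)\propto\phi(x)\exp\{\epsilon x^3\chi(x/\sqrt n)\}$. The exponent is odd and bounded by $2\alpha x^2$. Hence the
normalizing constant and the variance $v^2$ equal $1+O(\epsilon^2)$, and the mean is $b_1=O(\epsilon)$. For
$1\le t\le\sqrt n/2$,
\[
 q(b_1\pm t)=\phi(t)\,e^{\pm r_1(t)+r_2(t)},\qquad r_1(t)=\epsilon t^3+O(\epsilon t),\qquad r_2(t)=O(\epsilon^2t^2).
\]
Define $h$ by $\P(Z_1>h)=1/p$, and put $\delta=\epsilon h^3\asymp(\log^3p/n)^{1/2}$. For small $\alpha$ we have
$\delta\le1$. If $p_0$ is large, then for $h\le t\le\sqrt n/2$ we have $q(b_1-t)\le\phi(t)$ and
\[
 q(b_1+t)-q(b_1-t)\ge c\delta\,\phi(t),\qquad q(b_1+t)+q(b_1-t)\ge(2+c\delta^2)\,\phi(t).
\]
Under all these densities the range $t>\sqrt n/2$ has mass $O(e^{-cn})$. This is negligible compared with $\delta^2/p$,
since $\log p\le n^{1/3}$. So the numbers $\lambda_\pm=p\,\P(\pm(x_1-b_1)>h)$ satisfy
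\[
 \lambda_-\le2,\qquad \lambda_+-\lambda_-\ge c\delta,\qquad \lambda_++\lambda_-\ge2+c\delta^2 .
\]
For the Gaussian approximation, $p\,\P(vZ_1>h)=1+O(\epsilon^2h^2)=1+O(\delta^2/h^4)$. The function
$\lambda\mapsto(1-\lambda/p)^p$ decreases on $[0,p]$, with derivative at most $-c$ on $[0,4]$. This proves (ii) for the
cube $[-h,h]^p$ in the coordinates $x$. With $O=(-\infty,h]^p$ and $b=(b_1,\dots,b_1)$, it also gives
\begin{equation}\label{asym}
 \pi(b-O)-\pi(b+O)\ge c\delta .
\end{equation}

Now suppose that a Gaussian measure with mean $b'$ has error at most $\eta$ on all polytopes with at most $p$ facets. We
may assume that $\eta$ is small. Every closed half-space through $b'$ then has posterior mass at least $1/2-\eta$. By
\eqref{main1} for half-spaces, this forces $\|b'-b\|\le C(\eta+\epsilon)$. The Gaussian measure gives equal mass to $b'+O$
and $b'-O$. The bound \eqref{shift} holds for $\pi$ as well, so \eqref{asym} implies $c\delta\le C(\eta+\epsilon)$. Since
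$\epsilon=\delta/h^3$, (i) follows for large $p_0$. \qed

\subsection{Proof of Corollaries~\ref{Cband} and \ref{Cexpl}}

Let $K=\{f\colon\max_i|\ip{a_i}f|\le z\}$. The ball $\{\|f\|_\circ\le z\}$ lies between the symmetric polytopes
$K/(1+\epsilon)$ and $K$, which have at most $2M$ facets. For any such polytope $K'$, Theorem~\ref{Therm} gives
\[
 \frac d{dt}\gamma(e^tK')=-\int_{e^tK'}\ip I{H_2}\,d\gamma\le CL .
\]
So the Gaussian probabilities of the two polytopes differ by at most $C\epsilon L$. Corollary~\ref{Cband} follows from
\eqref{main2}.

For Corollary~\ref{Cexpl}, Lemma~\ref{Lloc} allows us to work with $X\sim\pi^\circ$, which has mean $b$ and covariance
$V_0$. Integration by parts gives $\E\ip{BX}{X+\nabla W(X)}=\pG$. Hence $\E\rho^2(X)\le2\pG$, and (T2) gives
$\E\rho^4(X)\le C\pb^2$. Let $T=\nabla^3W(0)$. Since $b=-\E\nabla W(X)$, we have $\|b\|\le C\tau_3\pb$. For a unit vector
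$u$, Taylor's formula and (T2) give
\[
 |\E\partial_u^2W(X)|\le|T[u,u,b]|+C\kappa\E\rho^2(X)\le C\kappa\pb,\qquad
 \Var\partial_uW(X)\le C\tau_3^2\pb .
\]
By \eqref{gradW}, $\|V_0-I\|\le C\kappa\pb$. Interpolate linearly between the covariances $V_0$ and $I$. By
Theorem~\ref{Therm} with $k=2$, the Gaussian probability of a polytope changes by at most $CL\|V_0-I\|$. This proves the
first statement.

In our coordinates, $\hat\ups$ is the vector $\hat b$ with $\ip{\hat b}u=-\frac12\tr T[u]$. The matrix $T[u]$ has nuclear
norm at most $C\tau_3\pG$. Expanding $b=-\E\nabla W(X)$ one order further, we get
\[
 \|b-\hat b\|\le C\tau_3\pG\|V_0-I\|+C\tau_3\|b\|^2+C\kappa\E\rho^3(X)\le C\kappa\bigl(\tau_3\pb^2+\pb^{3/2}\bigr).
\]
We may assume $\tau_3^2\pb\le1$, since otherwise $\kappa\pb^{3/2}\ge1$. Now \eqref{shift} gives the second statement. \qed

\appendix
\section{Tools}

\subsection{External results}\label{Sext}

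\begin{description}
\item[(T1)] \citep{Ba38}. A symmetric multilinear form on a Euclidean space attains its operator norm at equal arguments.
By approximation, the same holds for $\|\cdot\|_\rho$.
\item[(T2)] \citep{BL76}. If a probability density is proportional to $e^{-\alpha\|x\|^2/2}$ times a log-concave function,
then $\Var h\le\alpha^{-1}\E\|\nabla h\|^2$.
\item[(T3)] \citep{CW01}. Under any log-concave law, a polynomial $h$ of degree at most two satisfies
$(\E h^4)^{1/4}\le C\,\E|h|$.
\item[(T4)] \citep{CFM04}. If a probability measure has a log-concave density with respect to $\gamma$, and
$\E\nabla h=0$, then $\Var h\le\frac12\E\|\nabla h\|^2$.
\item[(T5)] \citep[Section~2.9]{NP12}. Let $\xi,\eta$ be square integrable functionals of $\beta$ with square integrable
gradients. With expectation $\E'$ over an independent copy $\beta'$,
\[
 \Cov(\xi,\eta)=\E\ip{\hat\xi}{\nabla_H\eta}_H,\qquad
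 \hat\xi=\int_0^1\E'\,(\nabla_H\xi)\bigl(v\beta+\sqrt{1-v^2}\,\beta'\bigr)\,dv .
\]
\end{description}

\subsection{Hermite coefficients of a polytope}

The rest of the appendix proves the following theorem. It does not involve the posterior.

\begin{theorem}\label{Therm}
Let $K$ be a polytope with at most $M$ facets, in any dimension. If $T$ has order $k$ and $\|T\|\le1$, then
\[
 \Bigl|\int_K\ip T{H_k}\,d\gamma\Bigr|\le
 \begin{cases}CL^{k/2},&k=2,3,4,\\ CL^{7/2},&k=5 .\end{cases}
\]
If $T$ and $T'$ have order three and operator norm at most one, then
\[
 \Bigl|\int_K\ip{T\otimes T'}{H_6}\,d\gamma\Bigr|\le CL^3 .
\]
\end{theorem}

We may assume that $K$ has nonempty interior and that $T$ and $T'$ are symmetric. Directions orthogonal to all facet
normals contribute nothing, so we may also assume that the dimension is at most $M$.

\subsection{A Gaussian vector conditioned on a polytope}

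Let $P\subset\R^d$, $d\le M$, be a polytope with nonempty interior and at most $M$ facets. In this section $\E$ refers to
$x\sim\gamma(\cdot\mid P)$. Let $m$ and $V$ be the mean and the covariance of $x$. Define
\[
 D=d-\tr V,\qquad \ell=\log\frac M{\gamma(P)},\qquad \Lambda=D+\ell,\qquad Q(S,S')=\E\ip{S\otimes S'}{H_4}.
\]
Thus $D$ is the total variance lost by conditioning.

\begin{lemma}\label{Lone}
Let $e$ be a unit vector. Let the matrices $S,S'$ and the trilinear form $T$ be symmetric, with operator norm at most one.
Then
\begin{enumerate}
\item[(a)] $0\le V\le I$, \ $\|m\|^2\le2\log\{1/\gamma(P)\}$, \ and \ $|\E\ip S{H_2}|\le D+\|m\|^2$;
\item[(b)] $|\E\ip{S\otimes e}{H_3}|+|\E\{\ip S{H_2}\ip ex\}|\le C\sqrt\ell\,\Lambda$;
\item[(c)] $Q(I,I)\ge cD^2-C\ell^2$;
\item[(d)] $|Q(S,S')|\le C\Lambda^2$;
\item[(e)] $|\E\ip T{H_3}|\le C\sqrt\ell\,\Lambda^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
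(a) The bound on $V$ is (T2). Jensen's inequality gives $e^{\|m\|^2}\le\E e^{\ip mx}\le e^{\|m\|^2/2}/\gamma(P)$. The last
bound follows from $\E H_2=mm^\top-(I-V)$.

We record two further facts. For $r=4\ell$,
\begin{equation}\label{mom}
 (\E|\ip ex|^r)^{1/r}\le\gamma(P)^{-1/r}\sqrt r\le C\sqrt\ell .
\end{equation}
Next, cut $P$ into slices $P_y$ parallel to a subspace, where $y$ is the orthogonal component of $x$. Let $m_y,D_y,\ell_y$
be the quantities defined above for $P_y$. The law of $y$ has density $\gamma(P_y)/\gamma(P)$ with respect to Gaussian
measure. So $\P(\ell_y>\ell+u)\le e^{-u}$. By (a) and the law of total variance,
\begin{equation}\label{slice}
 \E\ell_y^2\le C\ell^2,\qquad \E D_y\le D+\E\|m_y\|^2\le C\Lambda .
\end{equation}

(b) Write $x=ye+x'$ with $x'\perp e$, and let $S_0$ be the restriction of the form $S$ to $e^\perp$. Then
\[
 \ip{S\otimes e}{H_3(x)}=y\ip{S_0}{H_2(x')}+2(y^2-1)\ip{Se}{x'}+\ip{Se}e(y^3-3y).
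\]
By \eqref{mom}, the last two terms have expectation $O(\ell^{3/2})$. By (a) for the slices, the first contributes at most
$\E|y|(D_y+2\ell_y)$. Here $\E|y|\ell_y\le C\ell^{3/2}$. Since $D_y\le M$, H\"older's inequality with $r=4\ell$ gives
\[
 \E|y|D_y\le(\E|y|^r)^{1/r}M^{1/r}(\E D_y)^{1-1/r}\le C\sqrt\ell\,\Lambda .
\]
The two expectations in (b) differ by $2\ip{Se}m$, so both are bounded as claimed.

(c) We dilate $P$ about its interior point $m$. Put $g(s)=\gamma(m+s(P-m))$ and $g=g(1)$. Differentiating
$g(s)=\int_Ps^d\phi(m+s(x-m))\,dx$ gives
\[
 g'(1)=Dg,\qquad g''(1)/g=\E\bigl(\ip I{H_2}-\ip mx\bigr)^2-2d+D .
\]
Also $Q(I,I)=\E\ip I{H_2}^2-4\E\ip I{H_2}-2d$. So (a) and (b) give
\begin{equation}\label{Qg}
 Q(I,I)=g''(1)/g+O(\ell\Lambda).
\end{equation}

Let $P_j$ be the facets of $P$, with outer unit normals $n_j$. Let $w_j>0$ be the distance from $m$ to the hyperplane of
$P_j$. Let $g_j(s)$ be the surface integral of $\phi$ over $m+s(P_j-m)$. The normalized surface measure has a mean
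$m_j(s)$ and a covariance whose trace we write as $d-1-D_j(s)$. Put $\psi_j(s)=-\log g_j(s)$. We omit the argument $s$ when
it equals one. By (a), applied within the hyperplane,
\[
 D_j(s)\ge0,\qquad \|m_j(s)\|^2\le2\psi_j(s),\qquad |\ip{m_j(s)}{m_j(s)-m}|\le3\psi_j(s)+\ell .
\]
Direct differentiation gives
\begin{equation}\label{gder}
 g'(s)=\sum_jw_jg_j(s),\qquad s\,g_j'(s)=g_j(s)\bigl\{D_j(s)-\ip{m_j(s)}{m_j(s)-m}\bigr\}.
\end{equation}
Call a facet \emph{large} if $\psi_j\le4\ell$. The other facets have $w_j\le\|m\|+\|m_j\|\le C\psi_j^{1/2}$, and so
\begin{equation}\label{small}
 \sum_{j\text{ not large}}w_j\psi_jg_j^{1/2}\le CMe^{-\ell}=Cg .
\end{equation}

We first show that $P$ can be shrunk a little without losing much mass. By \eqref{gder},
$s\psi_j'(s)\le3\psi_j(s)+\ell$. So $s^{-3}\{\psi_j(s)+\ell/3\}$ is nonincreasing, and
\[
 g_j(s)\le g_j^{\,s^3}e^{(1-s)\ell},\qquad s\le1 .
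\]
For $0\le1-s\le1/(6\ell)$, this is at most $Cg_j$ for large facets and at most $Cg_j^{1/2}$ for the others. By
\eqref{gder} and \eqref{small}, $g'(s)\le C(D+1)g$ on this interval. Hence
\begin{equation}\label{shrink}
 \gamma(m+s(P-m))\ge\tfrac12\gamma(P)\qquad\text{for }0\le1-s\le c/\Lambda .
\end{equation}

Now apply \eqref{shrink} to a large facet $P_j$, within its hyperplane. Its parameter $\Lambda$ is at most $D_j+5\ell$. So
for $0\le1-s\le c/(D_j+\ell)$ the set $m_j+s(P_j-m_j)$ has surface mass at least $g_j/2$. By (a), its mean then has norm at
most $C\sqrt\ell$. The set $m+s(P_j-m)$ is its translate by $v=(1-s)(m-m_j)$, and $\|v\|\le C/\sqrt\ell$. Since
$\phi(x+v)=\phi(x)e^{-\ip vx-\|v\|^2/2}$, Jensen's inequality gives $g_j(s)\ge cg_j$ for these $s$. Integrating $g'$, we
obtain
\[
 g\ge c\sum_{j\text{ large}}\frac{w_jg_j}{D_j+\ell}.
\]
Define
\[
 \Omega=g^{-1}\sum_jw_jg_j(D_j+\psi_j+\ell).
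\]
By \eqref{small}, $\sum_{j\text{ large}}w_jg_j\ge(D-C)g$. The Cauchy--Schwarz inequality therefore gives
$(D-C)_+^2\le C\Omega$. On the other hand, $\sum_jw_jg_j(\psi_j+\ell)\le C\ell\Lambda g$ by \eqref{small}. So \eqref{gder}
and \eqref{Qg} give
\begin{equation}\label{Omega}
 \Omega=g''(1)/g+O(\ell\Lambda)=Q(I,I)+O(\ell\Lambda).
\end{equation}
Thus $Q(I,I)\ge cD^2-C\ell(D+\ell)$, which implies (c).

(d) We start with an upper bound. We have
\[
 Q(S,S)=\Var\ip{Sx}x+\bigl(\E\ip S{H_2}\bigr)^2-4\E\|Sx\|^2+2\tr S^2,
\]
and $\E\|Sx\|^2\ge\tr S^2-D$. The function $h(x)=\ip{S(x-m)}{x-m}$ satisfies $\E\nabla h=0$. So (T4) gives
$\Var h\le2\tr S^2$. By (a) and (b),
\[
 \Var\ip{Sx}x\le\Var h+4\Cov\bigl(\ip{Sx}x,\ip{Sm}x\bigr)\le2\tr S^2+C\ell\Lambda .
\]
The terms with $\tr S^2$ cancel, and $Q(S,S)\le C\Lambda^2$.

For an orthogonal projection $\Pi$, apply (c) to the slices parallel to its range. By \eqref{slice},
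$Q(\Pi,\Pi)\ge-C\E\ell_y^2\ge-C\ell^2$. Hence $|Q(\Pi,\Pi)|\le C\Lambda^2$. If $\Pi\le\Pi'$ are projections, so is
$\Pi'-\Pi$, and polarization gives $|Q(\Pi,\Pi')|\le C\Lambda^2$. Every $S$ with $0\le S\le I$ is an average of nested
spectral projections, so $|Q(S,S)|\le C\Lambda^2$ for such $S$. For two such matrices, polarize using $(S+S')/2$. Splitting
into positive and negative parts gives (d) in general.

(e) Insert $I=(I-V)+V$ into the first argument of $T$. Write $I-V=\sum_ir_ie_ie_i^\top$ with unit vectors $e_i$,
$r_i\ge0$ and $\sum_ir_i=D$. By (b), this part contributes at most $CD\sqrt\ell\Lambda$. By the divergence theorem, the
other part equals
\[
 -g^{-1}\sum_j\int_{P_j}\ip{T[Vn_j]}{H_2}\,\phi .
\]
As in (a), its absolute value is at most $g^{-1}\sum_j\|Vn_j\|\,g_j(D_j+1+2\psi_j)$. The affine function
$w_j-\ip{n_j}{x-m}$ is nonnegative on $P$ and has mean $w_j$. So (T3) gives
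$\|Vn_j\|\le\ip{Vn_j}{n_j}^{1/2}\le Cw_j$. This part is therefore at most $C\Omega$, and $\Omega\le C\Lambda^2$ by
\eqref{Omega} and (d).
\end{proof}

\subsection{Summation over the faces}

Let $\mathcal F_l$ be the set of faces of $K$ of codimension $l$. It has at most $M^l$ elements. For a face $P$, let $z_P$
be the point of its affine hull closest to the origin, and let $N_P$ be its outer normal cone. The polytope $P-z_P$ is full
dimensional in the tangent space of $P$. Denote its Gaussian measure there by $\gamma_P$, and its quantities from
Lemma~\ref{Lone} by $m_P,D_P,\ell_P,Q_P$. Let $\nu_P$ be the Gaussian measure of $z_P+N_P$ in the normal space.

The cells $P+N_P$ tile the whole space, as one sees by projecting onto $K$. Hence the weights $\mu_P=\nu_P\gamma_P$ sum to
one.

\begin{lemma}\label{Lfaces}
For $l=1,2$ we have $\sum_{P\in\mathcal F_l}\mu_PD_P^2\le CL^2$.
\end{lemma}

\begin{proof}
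On the cell $P+N_P$, split the Laplacian into its tangent and normal parts, $\Delta=\Delta_\parallel+\Delta_\perp$. For
every Schwartz function $u$,
\begin{equation}\label{cancel}
 \sum_{P\in\mathcal F_l}\int_{P+N_P}\Delta_\parallel u=-\sum_{P'\in\mathcal F_{l+1}}\int_{P'+N_{P'}}\Delta_\perp u .
\end{equation}
Indeed, by the divergence theorem the left side is the sum of $\int_{P'+N_P}\partial_nu$ over the pairs $P'\subset P$,
where $n$ is the outer unit normal of $P$ at $P'$. For fixed $P'$, the cones $N_P$ are exactly the facets of $N_{P'}$, and
their outer normals are the vectors $-n$. So the right side is the same sum. This cancellation is also behind the relations
of \citet{Mc97} between Minkowski tensors.

Put $\lambda_P=\log(M/\mu_P)\ge\ell_P$. For $l\le4$ the normal space has dimension at most four. As in \eqref{mom},
\[
 \Bigl|\int_{z_P+N_P}\Delta^j\phi\Bigr|\le C\nu_P\lambda_P^j,\qquad j=1,2 .
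\]
In the tangent space,
\[
 \int_{P-z_P}\Delta\phi=\gamma_P(\|m_P\|^2-D_P),\qquad \int_{P-z_P}\Delta^2\phi=\gamma_PQ_P(I,I).
\]
We have $D_P\le M$, and there are at most $5M^4$ faces of codimension at most four. Those with $\lambda_P>20L$ therefore
contribute $O(1)$ to $\sum\mu_P\lambda_P(D_P+\lambda_P)$. So in the sums below, $\lambda_P$ may be replaced by $CL$.

Take $u=\phi$ in \eqref{cancel}. For $l\le3$ we get
\[
 \sum_{\mathcal F_l}\mu_PD_P\le C\sum_{\mathcal F_l\cup\mathcal F_{l+1}}\mu_P\lambda_P\le CL .
\]
Now take $u=\Delta\phi$. The terms with $\Delta_\parallel^2\phi$ add up to $\sum_{\mathcal F_l}\mu_PQ_P(I,I)$. All other
terms involve $\Delta_\parallel\Delta_\perp\phi$ or $\Delta_\perp^2\phi$. So for $l\le2$,
\[
 \sum_{\mathcal F_l}\mu_PQ_P(I,I)\le C\sum_{\mathcal F_l\cup\mathcal F_{l+1}}\mu_P\lambda_P(D_P+\lambda_P)\le CL^2 .
\]
Lemma~\ref{Lone}(c) completes the proof.
\end{proof}

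\subsection{Proof of Theorem~\ref{Therm}}

For a facet $P$ of $K$, let $n_P$ be its outer unit normal and put $\theta_P=1$. A face $P\in\mathcal F_2$ lies in two
facets, with normals $n$ and $n'$. Let $\theta_P\in(0,\pi)$ be the angle between them, and let $e_P^\pm$ be the unit
vectors along $n\pm n'$. For a Schwartz function $u$, apply the divergence theorem on $K$, and then on each facet to the
tangent part of $\nabla u$. This gives
\begin{equation}\label{ridge}
 \int_K\nabla^2u=\sum_{P\in\mathcal F_1}n_P\otimes n_P\int_P\partial_{n_P}u
 +\sum_{P\in\mathcal F_2}\sin\theta_P\,\bigl(e_P^+\otimes e_P^+-e_P^-\otimes e_P^-\bigr)\int_Pu .
\end{equation}
Here the two contributions to each $P\in\mathcal F_2$ have been combined by the identity
\[
 n\otimes\frac{n'-n\cos\theta_P}{\sin\theta_P}+n'\otimes\frac{n-n'\cos\theta_P}{\sin\theta_P}
 =\sin\theta_P\,\bigl(e_P^+\otimes e_P^+-e_P^-\otimes e_P^-\bigr).
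\]
The factor $\sin\theta_P$ is what allows nearly parallel facets. It matches the size of the normal cone. Following
\citet{Na03}, integrate over the part of $N_P$ within distance $(1+\|z_P\|)^{-1}$ of its apex to get
\begin{equation}\label{naz}
 \theta_P\,e^{-\|z_P\|^2/2}\le C(1+\|z_P\|)^l\,\nu_P,\qquad P\in\mathcal F_l,\quad l=1,2 .
\end{equation}

Apply \eqref{ridge} to the entries of $\nabla^{k-2}\phi$. For $k\le5$, contract the two new indices with two arguments of
$T$. This leaves a symmetric form of order $k-2$ and norm at most one. For $T\otimes T'$, contract them with one argument
of $T$ and one of $T'$. This leaves a product $S\otimes S'$ of two symmetric matrices of norm at most one.

On each face $P\in\mathcal F_l$, split the remaining $k-2$ derivatives into normal and tangent parts. The density $\phi$
factorizes accordingly. The normal space has dimension at most two, so $j$ normal derivatives contribute at most
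$C(1+\|z_P\|)^je^{-\|z_P\|^2/2}$. The tangent derivatives contribute $\gamma_P$ times either a bounded constant or one of
the expectations in parts (a), (b), (d), (e) of Lemma~\ref{Lone}.

There are at most $2M^2$ faces in \eqref{ridge}, and $D_P\le M$. So the faces with $\|z_P\|^2>40L$ or $\ell_P>20L$
contribute $O(1)$ in total. By \eqref{naz}, any other face contributes at most
\[
 C\,\theta_P\,e^{-\|z_P\|^2/2}L^{(2-l)/2}\,\gamma_P\,\zeta_k(P)\le CL\,\mu_P\,\zeta_k(P),
\]
where Lemma~\ref{Lone} gives
\[
 \zeta_2=1,\qquad \zeta_3=\sqrt L,\qquad \zeta_4=D_P+L,\qquad \zeta_5=\sqrt L\,(D_P+L)^2,\qquad \zeta_6=(D_P+L)^2 .
\]
Sum over the faces, using $\sum\mu_P\le1$ and Lemma~\ref{Lfaces}. The five sums are at most $CL$, $CL^{3/2}$, $CL^2$,
$CL^{7/2}$ and $CL^3$. \qed

\end{document}
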